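# Calibrated FedSPM: Optimal Convergence of the Profile Empirical Likelihood without Bridge Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSPM (Wang, Li, Yang and Zhang, 2026) trains a federated semiparametric mixture by descending on a surrogate of the profile empirical likelihood. Its $\mathcal O(1/\sqrt T)$ bound on the squared gradient covers one parameter block and needs five assumptions, two of which postulate that the surrogate tracks the true objective. We show that this tracking can fail in the first round, and that the smoothness assumption excludes every trainable routing encoder. We then replace all five assumptions by regularity of the encoders alone. A closed-form calibration maps any parameter of an unconstrained softmax mixture to a feasible parameter of the profile likelihood and preserves the gradient. With a trust-region solver whose messages have the size of the model, this gives a deterministic $\mathcal O(T^{-2/3})$ rate for all blocks, with trainable encoders and unbounded heads. We prove a matching lower bound for zero-respecting protocols with unlimited local computation. For local SGD with momentum, a warm start and calibration give the original bound without the bridge and heterogeneity assumptions.

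## 1 Introduction

In federated learning (FL) [2], clients fit a joint model while their data stay local. Routing-prediction FL [3] also learns which client should answer each query. FedSPM [1] extends this approach to clients with latent subpopulations. It links the component feature distributions through a density ratio model (DRM) [4] and profiles out their common baseline by empirical likelihood (EL) [5].

Evaluating the resulting objective $F$ requires solving a nonlinear system, so FedSPM descends on a surrogate. Theorem 1 of [1] transfers the descent to $F$ through two *bridge assumptions*. Their errors $\bar\delta_T$ and $\bar\varepsilon_T$ appear in the bound and are not proved to vanish. The theorem also assumes global smoothness, although each logit is the product of a head and an encoder. This leaves a basic question: *how fast can a federated method reach a stationary point of $F$ when the only assumptions concern the encoders?*

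Earlier work does not answer it. Known equivalences between EL and logistic likelihoods concern exact maximizers [6–9]. Analyses of federated EM and federated momentum assume a globally smooth objective [10–12]. Accelerated and quasi-Newton rates for nonconvex problems assume a Lipschitz Hessian [13–16]. Here $F$ can be infinite, and the surrogate has unbounded curvature. App. A gives a fuller comparison.

Our contributions are as follows.

- We show that the assumptions of [1] fail in natural cases (Proposition 1), and we replace the two bridges by an identity (Proposition 2).
- We prove an $\mathcal O(T^{-2/3})$ rate for all parameters with trainable encoders (Theorem 1), and a matching lower bound (Theorem 2).
- In the setting of [1], we improve the rate (Corollary 1). For the local solver of [1], we remove three of the five assumptions (Theorem 3).

In the table, W1–W5 are Assumptions 1–5 of [1]. All of our upper bounds concern calibrated outputs.

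| Result | Solver | Assumptions | Blocks | Squared gradient of $F$ |
|---|---|---|---|---|
| [1, Theorem 1] | local SGD with momentum | W1–W5 | DRM | $\mathcal O(T^{-1/2}+\bar\delta_T+\bar\varepsilon_T)$ |
| Theorem 3 | the same, warm-started | W1, W2 | DRM | $\mathcal O(T^{-1/2})$ |
| Corollary 1 | Algorithm 1 | W1 | DRM | $\mathcal O(T^{-4/3})$ |
| **Theorems 1 and 2** | Algorithm 1 | regular trainable encoders | all | $\Theta(T^{-2/3})$ |

## 2 Method

**Problem Formulation.** There are $m$ clients, $K$ classes and $C$ latent components, with $mC\ge2$. Client $i$ holds $n_i=\rho_in$ of the samples $(x_j,y_j)$, $j\in[n]$. We write $\mathbb E_n$ for the average over all samples and $\mathbb E_i$ for the average over client $i$. In an expression involving sample $j$, the letter $i$ denotes its owner. The index $a$ ranges over client–component pairs, and $c(a)$ is the component of $a$.

The parameter $\zeta=(\psi,\phi,\pi)$ consists of the supervised block $\psi=(\alpha,\beta,\theta)$, the DRM block $\phi=(\gamma,\xi,\nu)$, and positive mixing weights $\pi_i$. The log density ratios, class logits and label probabilities are
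$$u_{ja}=\gamma_a+\xi_a^\top h_{\nu_{c(a)}}(x_j),\qquad o_{jck}=\alpha_{ikc}+\beta_{ikc}^\top g_{\theta_c}(x_j),\qquad p_{jc}=\operatorname{softmax}(o_{jc\cdot})_{y_j}.$$
The encoders $g$ and $h$ are continuously differentiable in their parameters. They may be shared across components.

### 2.1 Profile Log-EL and the Bridge Assumptions

After dividing by $n$ and dropping a constant, the negative profile log-EL is
$$F(\zeta)=-\mathbb E_n\log\sum_c\pi_{ic}e^{u_{j,ic}}p_{jc}+\inf_r\{-\mathbb E_n\log r_j\}.$$
The infimum is over rescaled baseline masses satisfying
$$r_j>0,\qquad \mathbb E_nr_j=1,\qquad \mathbb E_nr_je^{u_{ja}}=1\quad\text{for all }a,\tag{1}$$
and $F=+\infty$ if there are none. Define
$$D_j=1+\sum_a\lambda_a(e^{u_{ja}}-1),\qquad \mathcal L(\zeta,\lambda)=-\mathbb E_n\log\sum_c\pi_{ic}e^{u_{j,ic}}p_{jc}+\mathbb E_n\log D_j .$$
Call $\lambda$ a *multiplier* at $\zeta$ if $r_j=1/D_j$ satisfies (1). A multiplier exists whenever $F(\zeta)<\infty$, and $\nabla F=\nabla_\zeta\mathcal L$ wherever $F$ is differentiable (App. C.1).

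Differentiability is implicit in [1]. To avoid assuming it, we let $\|\nabla F(\zeta)\|$ denote the infimum of $\|\nabla_\zeta\mathcal L(\zeta,\lambda)\|$ over multipliers, and likewise for a single block. This is the KKT residual of the EL problem. Derivatives in $\pi_i$ are taken in its softmax coordinates.

In round $t$, FedSPM computes responsibilities $w_{jc}\propto\pi_{ic}e^{u_{j,ic}}p_{jc}$ and sets $\pi^{(t+1)}_{ic}=\mathbb E_iw_{jc}$ and $\tau_{ic}=n_i\pi^{(t+1)}_{ic}$. Each client takes $E$ stochastic gradient steps, with learning rate $\eta$ and momentum $\mu\in[0,1)$, on
$$\widetilde f_i(\phi)=-\mathbb E_i\sum_cw_{jc}u_{j,ic}+\mathbb E_i\log\sum_a\tau_ae^{u_{ja}}.$$
The momentum buffer is reset in every round. The server averages with weights $\rho_i$, and we write $\widetilde f=\sum_i\rho_i\widetilde f_i$.

The analysis in [1] takes the update of $\psi$ to be a *generalized EM (GEM) update*, that is, one that does not decrease $\mathbb E_n\sum_cw_{jc}\log p_{jc}$. It assumes the following.

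- **W1.** Each $\widetilde f_i$ is $L$-smooth.
- **W2.** Given the past, stochastic gradients are unbiased with variance at most $\sigma^2$. As in [1, Lemma 5], clients sample independently.
- **W3.** $\sum_i\rho_i\|\nabla\widetilde f_i\|^2\le\Gamma_0+\Gamma_1\|\nabla\widetilde f\|^2$ at the iterates.
- **W4.** In expectation, $\|\nabla_\phi F\|^2\le\Gamma_2\|\nabla\widetilde f\|^2+\varepsilon^{(t)}$ at the iterates.
- **W5.** In expectation, the exact M-step objective for $\phi$ decreases at least as much as $\widetilde f$, up to $\delta^{(t)}$.

The resulting bound contains $\bar\delta_T=T^{-1/2}\sum_{t<T}\delta^{(t)}$ and $\bar\varepsilon_T=T^{-1}\sum_{t<T}\varepsilon^{(t)}$.

**Proposition 1 (Scope of W1–W5).**

(a) If W1 holds in one round, then every $h_{\nu_c}(x_j)$ is constant in $\nu$.

(b) Run FedSPM with minibatch or full gradients, a shared routing encoder, and $(\gamma,\xi)$ initialized at zero. On every dataset, $F(\zeta^{(t)})=+\infty$ at each iterate where some $u_{ja}\ne0$. This can occur at $t=1$ while W1–W3 hold.

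(c) There is an instance satisfying W1–W3 on which $F$ is smooth near the iterates and $\|\nabla_\phi F(\zeta^{(t)})\|$ equals a positive constant for all $t$.

Thus W4 and W5 cannot simply be deleted from [1, Theorem 1]. The procedure or its output has to change.

### 2.2 Calibration

Replace $(\gamma,\pi)$ by free intercepts $b_a$, and let $z=(\psi,b,\xi,\nu)\in\mathbb R^d$. Define
$$v_{ja}=b_a+\xi_a^\top h_{\nu_{c(a)}}(x_j),\qquad Z_j=\sum_ae^{v_{ja}},\qquad q_{ja}=e^{v_{ja}}/Z_j,$$
$$J_i(z)=-\mathbb E_i\log\sum_cq_{j,ic}\,p_{jc}\ \ge0,\qquad J=\sum_i\rho_iJ_i .$$
So $J$ is the cross-entropy for predicting both the owner and the label of a sample.

We pass from $\zeta$ to $z(\zeta)$ by setting $b_{ic}=\gamma_{ic}+\log(\rho_i\pi_{ic})$. In the other direction, put $\bar q_a=\mathbb E_nq_{ja}$. The *calibration* $\operatorname{Cal}(z)$ keeps $(\psi,\xi,\nu)$ and sets
$$\widehat\gamma_a=b_a-\log\bar q_a+\log\mathbb E_nZ_j^{-1},\qquad \widehat\pi_{ic}=\frac{\bar q_{ic}}{\sum_{c'}\bar q_{ic'}}.\tag{2}$$
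It requires $mC+1$ numbers from each client.

**Proposition 2 (Exact bridge).** Let $\mathrm{Ent}=-\sum_i\rho_i\log\rho_i$. For every $z$, the vector $\bar q$ is a multiplier at $\widehat\zeta=\operatorname{Cal}(z)$, and
$$\nabla_{(\psi,\phi)}\mathcal L(\widehat\zeta,\bar q)=\nabla J(z),\qquad \|\nabla F(\widehat\zeta)\|^2\le5C\|\nabla J(z)\|^2,\qquad F(\widehat\zeta)\le J(z)-\mathrm{Ent}.$$
For every $\zeta$, we also have $F(\zeta)\ge J(z(\zeta))-\mathrm{Ent}$.

No optimality of $z$ is required. We may therefore train on $J$ and calibrate once at the end.

### 2.3 Federated Training

Write $J=\mathbb E_n\Phi_j(U_j(z))$, where $U_j=(v_j,o_j)$ collects the logits of sample $j$. The generalized Gauss–Newton matrix is
$$H(z)=\mathbb E_n\,DU_j(z)^\top\,\nabla^2\Phi_j(U_j(z))\,DU_j(z).$$
It can be indefinite when $C>1$. A client multiplies its part of $H(z)$ by a vector using one forward and one backward differentiation pass [26]. No second derivative of an encoder is needed.

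Algorithm 1 in App. B keeps an estimate $P$ of $H(z)$ on the server. In each round, the server proposes a trust-region step using $P$. It then corrects $P$ along two directions: the step, and the error that $P$ made on that step.

A round has two exchanges, as in FedSPM. Each client sends $\mathcal O(d)$ numbers and makes a constant number of passes over its data. The E-step of FedSPM already takes one such pass.

### 2.4 Convergence Analysis

**Assumption 1 (Regular encoders).** There is $B\ge1$ such that each of the maps $\nu_c\mapsto h_{\nu_c}(x_j)$ and $\theta_c\mapsto g_{\theta_c}(x_j)$ has norm at most $B$. Its Jacobian is bounded by $B$ and is $B$-Lipschitz, both in operator norm.

The heads $\xi$ and $\beta$ are unconstrained, and the clients' data may differ arbitrarily. Let $z^{(0)}=z(\zeta^{(0)})$ and $J_0=\max\{1,J(z^{(0)})\}$. If $\alpha,\beta,\gamma,\xi$ start at zero, then $J(z^{(0)})\le\log(mK)$.

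**Theorem 1 (Upper bound).** Let $\epsilon\in(0,1]$. Suppose that, on the ball of radius $20J_0/\epsilon$ about $z^{(0)}$, the gradient of every logit has norm at most $L_1$, where $L_1\ge1$, and is $L_2$-Lipschitz. Then Algorithm 1 stops within
$$\mathcal O\!\left(\frac{J_0L_2}{\epsilon^2}+\frac{J_0L_1^{3/2}}{\epsilon^{3/2}}\right)\tag{3}$$
rounds, with an absolute implied constant. Its output satisfies $F(\widehat\zeta)\le F(\zeta^{(0)})$ and $\|\nabla F(\widehat\zeta)\|^2\le5C\epsilon^2$.

Under Assumption 1, if every initial head $\xi_a$ and $\beta_{ikc}$ has norm at most $W$, then (3) is $\mathcal O\big(J_0B^{3/2}(W+J_0)^{3/2}\epsilon^{-3}\big)$. Hence $T$ rounds, with $\epsilon=\Theta(T^{-1/3})$, give
$$\|\nabla F(\widehat\zeta)\|^2=\mathcal O(T^{-2/3}).$$

The bound has no explicit dependence on $n$ or $d$, and the algorithm does not use $B$, $L_1$ or $L_2$. By (3), it also terminates for all encoders with locally Lipschitz Jacobians. The number of rounds is polynomial in $1/\epsilon$ whenever $L_1$ and $L_2$ grow polynomially with the radius.

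To interpret the exponent, note that the heads may grow to size $1/\epsilon$. The smoothness constant of $J$ can then be of order $\epsilon^{-2}$, so the usual gradient descent bound is $\epsilon^{-4}$ rounds. The curvature outside $H$ is only of order $\epsilon^{-1}$. Learning $H$ therefore saves a factor $1/\epsilon$.

No further saving is possible in the standard model of [23, 24]. A client *discovers* a coordinate of $\nu$ when, at a point it queries, some derivative of one of its features involving that coordinate is nonzero. Discoveries are shared at each exchange. A protocol is *zero-respecting* if it starts from $\nu=0$ and keeps undiscovered coordinates at zero in its queries and its output. Local computation, message length, randomization and all other parameters are unrestricted. Algorithm 1, started from $\nu=0$, belongs to this class.

**Theorem 2 (Lower bound).** There is an absolute constant $c>0$ with the following property. For every $T\ge1$, there is an instance with $m=2$, $C=1$ and $n=8$, satisfying Assumption 1 with $B=1$, on which every output $\zeta$ of a zero-respecting protocol with $T$ exchanges has
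$$\|\nabla_\phi F(\zeta)\|^2\ge c\,T^{-2/3}.$$

The output in Theorem 2 need not be calibrated. We now return to the setting of [1], where Proposition 1(a) makes the routing logits linear.

**Corollary 1.** Assume W1, and let $L_1=1+\max_{j,c}\|h_{\nu_c}(x_j)\|$. Run Algorithm 1 on $(b,\xi)$ only. After each round, allow any GEM update of $\psi$ and refresh $J$ and $\nabla J$. Then the algorithm stops within $\mathcal O(J_0(L_1/\epsilon)^{3/2})$ rounds with $\|\nabla_\phi F(\widehat\zeta)\|\le\epsilon$. The rate for the squared gradient is thus $\mathcal O(T^{-4/3})$.

Algorithm 1 uses exact local gradients. Our last result keeps the stochastic solver of [1]. Let $F^*=\inf F$ and, as in [1], put
$$\mu_{e,k}=\frac{1-\mu^{e-k}}{1-\mu},\qquad a_E=\sum_{k=0}^{E-1}\mu_{E,k},\qquad s_E=\sum_{k=0}^{E-1}\mu_{E,k}^2.$$

**Theorem 3 (Local SGD with momentum).** Run FedSPM with GEM updates of $\psi$, starting the local solver in round $t$ from the intercepts $\gamma^{(t)}+\log\pi^{(t)}-\log\pi^{(t+1)}$. Let $\widehat\zeta^{(t)}=\operatorname{Cal}(z(\zeta^{(t)}))$. Under W1 and W2, if $\eta La_E\le\frac14T^{-1/3}$, then
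$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla_\phi F(\widehat\zeta^{(t)})\|^2\le\frac{3(F(\zeta^{(0)})-F^*)}{\eta a_ET}+\frac{3L\eta s_E\sigma^2}{a_E}\sum_i\rho_i^2+6L^2\eta^2\big(2La_E^2\log(mK)+s_E\sigma^2\big).$$

For $\eta=\Theta(1/\sqrt T)$, the step condition holds once $T$ is large. The result is then the bound of [1] with $\Gamma_2=1$, $\bar\delta_T=\bar\varepsilon_T=0$ and $\Gamma_0=2L\log(mK)$. The warm start uses only $\pi^{(0)}$ and the totals $\tau$, which FedSPM already broadcasts. All proofs are in App. C.

## 3 Conclusion

Calibration turns the bridge between the FedSPM surrogate and the profile likelihood into an identity. With regular trainable encoders, the best rate for the squared profile gradient among zero-respecting protocols is $\Theta(T^{-2/3})$.

The optimal solver asks more of the server than FedSPM does. The server sees the prediction heads, stores a matrix of rank at most $3t$ after $t$ rounds, and solves a trust-region subproblem in each round. Our results concern stationarity and do not cover nonsmooth encoders. We do not claim that Corollary 1 is optimal, and we have run no experiments.

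## A Related Work on EL and Nonconvex Optimization

The agreement of EL and logistic estimators under a DRM is classical [6, 7]. Two recent papers are closest to Proposition 2. Zhang, Tian and Li [8] solve an exact M-step by weighted logistic regression, shift the intercepts, and obtain monotonicity of the profile likelihood. Ma, Wang and Zhang [9] identify EL with a source-classification likelihood after maximizing over the intercepts. We use the same kind of intercept shift. By also resetting the mixing weights, we obtain feasibility and equal gradients at arbitrary points.

For objectives with a Lipschitz gradient and Hessian, known gradient complexities include $\widetilde{\mathcal O}(\epsilon^{-7/4})$ [13], $\mathcal O(d^{1/4}\epsilon^{-13/8})$ [15], and a dimension-dependent multiple of $\epsilon^{-3/2}$ [16]. Liu et al. [14] exploit the bounded nuclear norm of empirical risk Hessians to obtain $\widetilde{\mathcal O}(\epsilon^{-5/3})$. These results do not apply under Assumption 1, since $J$ need not be twice differentiable. Separating the curvature of a loss from that of its inner map is the idea behind prox-linear methods [27]. Those methods need a convex loss, which a mixture does not provide.

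Several of our tools are borrowed:

- The matrix update is the block Powell symmetric Broyden update [18, 19]. Trace potentials for quasi-Newton updates appear in [20], and federated Hessian learning appears in [17].
- Bounding the decrease by the gradient at the next point follows [22].
- The chain in Theorem 2 is adapted from [23] and is split between two clients as in [24]. Its embedding in the profile likelihood, which changes the complexity from $\epsilon^{-2}$ to $\epsilon^{-3}$, is specific to this paper.
- Controlling gradients by function values in Theorem 3 follows [25].

## B The Calibrated Federated Algorithm

**Algorithm 1.** The inputs are $\zeta^{(0)}$ and $\epsilon$. Set $z=z(\zeta^{(0)})$, collect $J(z)$ and $\nabla J(z)$, and put $P=0$ and $R=4J_0/\epsilon$. For $t=1,2,\dots$:

1. Set $R_t=4R/t$ and $\kappa_t=\epsilon/(4R_t)$. The server computes
$$\Delta\in\arg\min_{\|\Delta\|\le R_t}\ \nabla J(z)^\top\Delta+\tfrac12\Delta^\top(P+\kappa_tI)\Delta .$$
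2. *First exchange.* Collect $J(z+\Delta)$, $\nabla J(z+\Delta)$ and $H(z)\Delta$.
3. If $J(z+\Delta)\le J(z)$ and $\|\nabla J(z+\Delta)\|\le\epsilon$, **stop** and return $\operatorname{Cal}(z+\Delta)$.
4. *Second exchange.* Write $M=H(z)-P$. The server knows $e=M\Delta$ and collects $H(z)e$.
5. Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{\Delta,e\}$. Set
$$P\leftarrow P+M\Pi+\Pi M-\Pi M\Pi .$$
6. If $J(z+\Delta)\le J(z)-\epsilon R_t/4$, **accept** and set $z\leftarrow z+\Delta$. Otherwise **reject** and keep $z$.

Step 5 needs only $M\Delta$ and $Me$, because $M$ is symmetric. If $\Delta=0$, then $\nabla J(z)=0$ and the algorithm stops in step 3.

## C Mathematical Details

### C.1 Multipliers and the Profile Gradient

Suppose that all $D_j>0$ and that $r$ satisfies (1). Then $\mathbb E_nr_jD_j=1$, so Jensen's inequality gives $-\mathbb E_n\log r_j\ge\mathbb E_n\log D_j$. Hence
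$$F(\zeta)\ge\mathcal L(\zeta,\lambda),\quad\text{with equality if }\lambda\text{ is a multiplier.}\tag{4}$$

If $F(\zeta)<\infty$, the infimum over $r$ is attained, since $r_j\le n$ and the objective diverges as any $r_j\to0$. The constraints are affine, so the minimizer satisfies $1/r_j=\lambda'+\sum_a\lambda_a(e^{u_{ja}}-1)$ for some $(\lambda',\lambda)$. Multiplying by $r_j$ and averaging gives $\lambda'=1$. Thus a multiplier exists.

For a multiplier $\lambda$ at $\zeta$, (4) shows that $F-\mathcal L(\cdot,\lambda)$ has a local minimum at $\zeta$. So $\nabla_\zeta\mathcal L$ is a Fréchet subgradient of $F$, and it equals $\nabla F$ when the latter exists. If the vectors $(e^{u_{ja}}-1)_{j\in[n]}$ are linearly independent, then $\nabla_\lambda^2\mathcal L\prec0$. The implicit function theorem applied to $\nabla_\lambda\mathcal L=0$ then shows that $F$ is as smooth as the encoders near $\zeta$.

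### C.2 Proof of Proposition 2

Let $\lambda$ be a positive probability vector, and put $\lambda_{i\cdot}=\sum_c\lambda_{ic}$. Then $D_j=\sum_a\lambda_ae^{u_{ja}}$. If $\pi_{ic}=\lambda_{ic}/\lambda_{i\cdot}$, it follows that
$$\mathcal L(\zeta,\lambda)=J(\psi,\gamma+\log\lambda,\xi,\nu)+\sum_i\rho_i\log\lambda_{i\cdot}\quad\text{for all }(\psi,\phi).\tag{5}$$
Taking $\lambda_{ic}=\rho_i\pi_{ic}$ and using (4) gives $F(\zeta)\ge J(z(\zeta))-\mathrm{Ent}$.

Now take $\widehat\zeta=\operatorname{Cal}(z)$ and $\lambda=\bar q$, and let $A=\mathbb E_nZ_j^{-1}$. By (2), $e^{u_{ja}}=Ae^{v_{ja}}/\bar q_a$ and $D_j=AZ_j$. Therefore
$$\mathbb E_nD_j^{-1}=1,\qquad \mathbb E_ne^{u_{ja}}D_j^{-1}=\mathbb E_nq_{ja}/\bar q_a=1,$$
so $\bar q$ is a multiplier. We have $\widehat\gamma+\log\bar q=b+\log A$, and $J$ is invariant under a common shift of the $b_a$. Differentiating (5) gives the gradient identity. Equations (4) and (5) and Gibbs' inequality give $F(\widehat\zeta)\le J(z)-\mathrm{Ent}$.

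It remains to treat $\pi$. The responsibilities at $\widehat\zeta$ are $w_{jc}\propto q_{j,ic}p_{jc}$. Put $\bar w_{ic}=\rho_i\mathbb E_iw_{jc}$, so that $G:=\nabla_bJ=\bar q-\bar w$. The derivative of $\mathcal L$ in the $c$-th softmax coordinate of $\pi_i$ is
$$\rho_i\widehat\pi_{ic}-\bar w_{ic}=G_{ic}-\widehat\pi_{ic}\sum_{c'}G_{ic'}.$$
These derivatives form a vector of norm at most $(1+\sqrt C)\|G\|$. Finally, $1+(1+\sqrt C)^2\le5C$. ∎

### C.3 Proof of Proposition 1

(a) Fix a pair $a=(i,c)$, a vector $\omega$ and a real number $k$. Let $\chi_j(\nu)=\omega^\top h_{\nu_c}(x_j)$. Set $\xi_a=S\omega$ and $\gamma_a=-Sk$, and set all other routing heads and intercepts to zero. All entries of $\tau$ are positive, so as $S\to\infty$,
$$\widetilde f_i/S\ \longrightarrow\ A_k(\nu):=\mathbb E_i\big[(\chi_j(\nu)-k)_+-w_{jc}(\chi_j(\nu)-k)\big].$$
The left side is $(L/S)$-smooth in $\nu$, so $A_k$ is affine. The difference $A_k-A_0$ is affine and bounded by $2|k|$, hence constant in $\nu$.

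Taking two distributional derivatives in $k$ shows that the empirical distribution of the values $\chi_j(\nu)$ on client $i$ does not depend on $\nu$. Each $\chi_j$ is therefore continuous with a finite range, so it is constant. The choices of $i$, $c$ and $\omega$ were arbitrary.

(b) The gradient of one sample's surrogate loss in $(\gamma_a,\xi_a)$ is $(1,h_\nu(x_j))$ times the $a$-th entry of a difference of two probability vectors. These gradients sum to zero over $a$. Momentum and averaging are linear, so $\sum_a\gamma_a=0$ and $\sum_a\xi_a=0$ at every iterate.

Hence $\sum_au_{ja}=0$. By the AM–GM inequality, $(mC)^{-1}\sum_ae^{u_{ja}}\ge1$, with equality only if $u_{ja}=0$ for all $a$. Averaging the constraints (1) over $a$ forces equality for every $j$. This proves the first claim.

For the second, take fixed features, so that W1–W3 hold. Let $C=E=1$ and use full gradients. The first round gives $\gamma=0$ and $\xi_i=\eta\rho_i(\mathbb E_ih-\mathbb E_nh)$. Some $u_{ja}$ is then nonzero whenever two client means differ.

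(c) Take $m=2$, $C=E=1$, $g\equiv0$ and full gradients. Give the clients the fixed scalar features $(1,1,0,-1)$ and $(-1,-1,0,1)$. At $b=0$ and $\xi_1=-\xi_2=\frac12\log2$, the routing gradient of $J$ vanishes and $\bar q=(\frac12,\frac12)$. Let $\widehat\zeta$ be the calibration of this point. The functions $1,e^{\xi_1h},e^{-\xi_1h}$ are independent on $\{-1,0,1\}$, so $F$ is smooth near $\widehat\zeta$.

Start FedSPM from $\widehat\zeta$ with a small $k\ne0$ added to both intercepts. The surrogate gradient is still zero, so $\phi$ never moves. Here $\nabla_\gamma F=\lambda-(\frac12,\frac12)$. If this vanished, we would have $\mathbb E_nD_j^{-1}=e^{-k}\ne1$, contradicting (1). ∎

### C.4 Convergence Proofs

The argument has three steps. Lemma 1 controls $H$ in the nuclear norm. Lemma 2 shows that every error made by $P$ is subtracted from $\|H-P\|_*$. Lemma 3 shows that a late round is rejected only if this error is large. Counting accepted and rejected rounds then proves Theorem 1.

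#### C.4.1 Additional Notations

We write $\|\cdot\|_*$ for the nuclear norm, $|\cdot|_1$ for the sum of the absolute entries of a tensor, and $\operatorname{lse}$ for log-sum-exp. Let $\mathcal B$ be the ball of radius $5R=20J_0/\epsilon$ about $z^{(0)}$. Put $\Lambda=210L_1^3+44L_1L_2$.

Since $J\ge0$, the acceptance rule gives
$$\sum_{t\text{ accepted}}R_t\le4J_0/\epsilon=R.\tag{6}$$
As $R_t\le4R$, every current point and every trial point lies in $\mathcal B$.

We also use the EM identity. Let two parameters have probabilities $(q,p)$ and $(q',p')$, responsibilities $w$ and $w'$, and sample losses $\Phi_j$ and $\Phi_j'$. Since $q_{j,ic}p_{jc}=w_{jc}e^{-\Phi_j}$,
$$\Phi_j'-\Phi_j=-\sum_cw_{jc}\log\frac{q'_{j,ic}p'_{jc}}{q_{j,ic}p_{jc}}-\mathrm{KL}(w_j\|w_j').\tag{7}$$

#### C.4.2 Key Lemmas

**Lemma 1 (Curvature bounds).** If $z$ and $z+\Delta$ lie in $\mathcal B$, then
$$\|H(z)\|_*\le22L_1^2,\qquad \|H(z+\Delta)-H(z)\|_*\le\Lambda\|\Delta\|,$$
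$$\|\nabla J(z+\Delta)-\nabla J(z)-H(z)\Delta\|\le\big(4L_2+\tfrac\Lambda2\|\Delta\|\big)\|\Delta\|.$$

*Proof.* The first three derivatives of $\operatorname{lse}$ are the first three cumulants of a random coordinate vector. Expanding them in moments bounds their $|\cdot|_1$ norms by $1$, $1+1=2$ and $1+3+2=6$. Write
$$\Phi_j=\operatorname{lse}(v_j)-\operatorname{lse}(\ell_1,\dots,\ell_C),\qquad \ell_c=v_{j,ic}+o_{jcy_j}-\operatorname{lse}(o_{jc\cdot}).$$
As functions of the logits, the $\ell_c$ have first three derivatives of norm at most $3$, $2$ and $6$. The chain rule gives
$$|D\Phi_j|_1\le4,\qquad |D^2\Phi_j|_1\le2+(2\cdot3^2+2)=22,$$
$$|D^3\Phi_j|_1\le6+(6\cdot3^3+3\cdot2\cdot2\cdot3+6)=210.$$

Now
$$H=\mathbb E_n\sum_{k,l}\partial_{kl}\Phi_j\,\nabla U_{jk}\nabla U_{jl}^\top,$$
and each outer product has nuclear norm at most $L_1^2$. This proves the first bound. Between $z$ and $z+\Delta$, each logit changes by at most $L_1\|\Delta\|$. So the coefficients change by at most $210L_1\|\Delta\|$ in $|\cdot|_1$. Each outer product changes by at most $2L_1L_2\|\Delta\|$ in nuclear norm. This proves the second bound.

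Finally, $\nabla J=\mathbb E_n\sum_k\partial_k\Phi_j\nabla U_{jk}$ is Lipschitz on $\mathcal B$. For almost every $s\in[0,1]$, the derivative of $s\mapsto\nabla J(z+s\Delta)$ is $H(z+s\Delta)\Delta$ plus a vector of norm at most $4L_2\|\Delta\|$. Integrating and using the second bound proves the third. ∎

**Lemma 2 (Error correction).** Let $P^+$ be the result of step 5. Then
$$\|H(z)-P^+\|_*\le\|H(z)-P\|_*-\|e\|/\|\Delta\|.$$

*Proof.* We have $H(z)-P^+=(I-\Pi)M(I-\Pi)$. The matrix $O=2\Pi-I$ is orthogonal, and
$$\tfrac12(M+OMO)=\Pi M\Pi+(I-\Pi)M(I-\Pi).$$
The two terms on the right act on orthogonal subspaces. Hence
$$\|\Pi M\Pi\|_*+\|H(z)-P^+\|_*\le\|M\|_*.$$
Both $\Delta$ and $e=M\Delta$ lie in the range of $\Pi$, so $\Pi M\Pi\Delta=e$. Thus $\|\Pi M\Pi\|_*\ge\|e\|/\|\Delta\|$. ∎

**Lemma 3 (One-round descent).** Suppose that $4L_2+\Lambda R_t/2\le\kappa_t/2$ and $\|(H(z)-P)\Delta\|\le\kappa_t\|\Delta\|/2$. Then round $t$ stops or accepts.

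*Proof.* We use the characterization of global trust-region minimizers [21]. There is $\vartheta\ge0$ such that
$$(P+(\kappa_t+\vartheta)I)\Delta=-\nabla J(z),\qquad P+(\kappa_t+\vartheta)I\succeq0,\qquad \vartheta(R_t-\|\Delta\|)=0.$$
The objective in step 1 therefore has value
$$-\tfrac12\Delta^\top(P+(\kappa_t+\vartheta)I)\Delta-\tfrac\vartheta2\|\Delta\|^2\le-\tfrac\vartheta2\|\Delta\|^2.$$
By Lemma 1 and the two hypotheses, for $s\in[0,1]$,
$$\|\nabla J(z+s\Delta)-\nabla J(z)-sP\Delta\|\le s\kappa_t\|\Delta\|.$$
Integrating along the segment shows that $J(z+\Delta)-J(z)$ is at most the objective in step 1. Taking $s=1$ bounds the new gradient. We obtain
$$J(z+\Delta)-J(z)\le-\tfrac\vartheta2\|\Delta\|^2\le0,\qquad \|\nabla J(z+\Delta)\|\le(\vartheta+2\kappa_t)R_t=\vartheta R_t+\tfrac\epsilon2.$$
If the round does not stop, then $\vartheta R_t>\epsilon/2$. In that case $\|\Delta\|=R_t$, and $J$ decreases by at least $\epsilon R_t/4$. ∎

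#### C.4.3 Proof of Theorem 1

Let $N$ be an integer satisfying
$$N\ge\frac{256L_2R}{\epsilon},\qquad N^2\ge\frac{128R\,(11L_1^2+\Lambda R)}{\epsilon}.\tag{8}$$
Suppose that the algorithm does not stop in the first $2N$ rounds. Write $\Delta_t$ and $e_t$ for the vectors of round $t$.

The potential $\|H(z)-P\|_*$ starts at no more than $22L_1^2$. Step 5 lowers it by at least $\|e_t\|/\|\Delta_t\|$. An accepted move raises it by at most $\Lambda R_t$. By (6),
$$\sum_{t\le2N}\frac{\|e_t\|}{\|\Delta_t\|}\le22L_1^2+\Lambda R.\tag{9}$$

Consider the rounds $N<t\le2N$. Each has $R_t\ge2R/N$, so by (6) at most $N/2$ of them accept. In these rounds $\kappa_t/2>\epsilon N/(32R)$. By (8), both $4L_2$ and $\Lambda R_t/2$ are at most $\epsilon N/(64R)$. The first hypothesis of Lemma 3 thus holds, so every rejected round has $\|e_t\|/\|\Delta_t\|>\epsilon N/(32R)$.

The left side of (9) therefore exceeds $\epsilon N^2/(64R)$, which is at least $22L_1^2+2\Lambda R$ by (8). This is a contradiction, so the algorithm stops within $2N$ rounds.

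Since $R,L_1\ge1\ge\epsilon$ and $2\sqrt{L_1L_2/\epsilon}\le L_1+L_2/\epsilon$, the least $N$ satisfying (8) is $\mathcal O(RL_2/\epsilon+RL_1^{3/2}/\sqrt\epsilon)$. This is (3). The final point has $J\le J(z^{(0)})$ and $\|\nabla J\|\le\epsilon$, so Proposition 2 gives both claims about $\widehat\zeta$.

Now impose Assumption 1. The gradient of a routing logit is $(1,h,Dh^\top\xi_a)$, and class logits have the same form. Every head has norm at most $W+5R$ on $\mathcal B$. We may therefore take
$$L_1=L_2=B(2+W+5R)=\mathcal O\big(B(W+J_0)/\epsilon\big).$$
Substitution into (3) completes the proof. ∎

#### C.4.4 Proof of Corollary 1

By Proposition 1(a), $\nabla_\nu J=0$. The logits are affine in $(b,\xi)$, so $L_2=0$ and $\Lambda=210L_1^3$. By (7), the GEM update after round $t$ decreases $J$ by at least $k_t=\mathbb E_n\mathrm{KL}(w_j\|w_j')$. Hence (6) still holds, and $\sum_tk_t\le J_0$.

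The matrix $H$ now depends on $\psi$ only through the terms $\operatorname{diag}(w_j)-w_jw_j^\top$ in $\nabla_v^2\Phi_j$. Each changes by at most $3\|w_j-w_j'\|_1$ in $|\cdot|_1$. By Pinsker's and Jensen's inequalities, the update changes $H$ by at most $3L_1^2\sqrt{2k_t}$ in nuclear norm. By Cauchy–Schwarz, the right side of (9) grows by at most $6L_1^2\sqrt{NJ_0}$.

Take an integer $N=AJ_0(L_1/\epsilon)^{3/2}$ with $A\ge1$. The new right side of (9) is $\mathcal O(\sqrt A\,J_0L_1^3/\epsilon)$, whereas
$$\frac{\epsilon N^2}{64R}=\frac{A^2J_0L_1^3}{256\,\epsilon}.$$
Once $A$ exceeds an absolute constant, (8) holds and we reach the same contradiction. Proposition 2 then gives the gradient bound. ∎

#### C.4.5 Proof of Theorem 3

Condition on the start of round $t$, and write $z=z(\zeta^{(t)})=(\psi,\varphi)$. Express the local problems in $\varphi=(b,\xi,\nu)$ through the translation $b=\gamma+\log(\tau/n)$. Then
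$$\widetilde f_i=-\mathbb E_i\sum_cw_{jc}\log q_{j,ic}+\text{constant},$$
and the warm start is exactly $\varphi$. By (7), for every $\varphi'$,
$$0\le J_i(\psi,\varphi')\le J_i(z)+\widetilde f_i(\varphi')-\widetilde f_i(\varphi).$$
The second inequality is tight at $\varphi'=\varphi$, so $G:=\nabla\widetilde f(\varphi)=\nabla_\varphi J(z)$. Choosing $\varphi'=\varphi-\nabla\widetilde f_i(\varphi)/L$ for each client gives
$$\sum_i\rho_i\|\nabla\widetilde f_i(\varphi)\|^2\le2LJ(z).\tag{10}$$
For the next iterate $z^+=(\psi^+,\varphi^+)$, (7) and the GEM property give
$$J(z^+)-J(z)\le\widetilde f(\varphi^+)-\widetilde f(\varphi).\tag{11}$$

Let $\bar\eta=\eta a_E$, so that $L\bar\eta\le1/4$. With stochastic gradients $\widetilde g_{i,k}$, the local iterates satisfy
$$\varphi_{i,e}-\varphi=-\eta\sum_{k<e}\mu_{e,k}\widetilde g_{i,k},\qquad \mu_{e,k}\le\mu_{E,k}.$$
Put $V=\max_{e<E}\sum_i\rho_i\mathbb E\|\varphi_{i,e}-\varphi\|^2$. Split $\widetilde g_{i,k}$ into the gradient at $\varphi$, the change in gradient, and the noise. Then (10), W1 and W2 give
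$$V\le3\bar\eta^2\big(2LJ(z)+L^2V\big)+3\eta^2s_E\sigma^2.$$
Since $3L^2\bar\eta^2\le1/4$, it follows that $V\le8\bar\eta^2LJ(z)+4\eta^2s_E\sigma^2$.

The same splitting gives $\varphi^+-\varphi=-\bar\eta(G+Y)-\eta\Xi$, where
$$\mathbb E\|Y\|^2\le L^2V,\qquad \mathbb E\,\Xi=0,\qquad \mathbb E\|\Xi\|^2\le s_E\sigma^2\sum_i\rho_i^2.$$
Using smoothness and the identity $-2\langle G,G+Y\rangle=\|Y\|^2-\|G\|^2-\|G+Y\|^2$, we get
$$\begin{aligned}\mathbb E\widetilde f(\varphi^+)-\widetilde f(\varphi)&\le-\bar\eta\,\mathbb E\langle G,G+Y\rangle+L\bar\eta^2\mathbb E\|G+Y\|^2+L\eta^2\mathbb E\|\Xi\|^2\\&\le-\tfrac{\bar\eta}2\|G\|^2+\tfrac{\bar\eta}2L^2V+L\eta^2s_E\sigma^2\sum_i\rho_i^2.\end{aligned}$$

Let $J^*=\inf J\le\log(mK)$, $X_t=\mathbb EJ(z(\zeta^{(t)}))-J^*$ and $\kappa=4(L\bar\eta)^3\le1/(16T)$. Writing $G_t$ for the gradient in round $t$, (11) yields
$$X_{t+1}\le(1+\kappa)X_t-\tfrac{\bar\eta}2\mathbb E\|G_t\|^2+S,$$
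where
$$S=\kappa\log(mK)+2\bar\eta L^2\eta^2s_E\sigma^2+L\eta^2s_E\sigma^2\sum_i\rho_i^2.$$
Divide by $(1+\kappa)^{t+1}$ and sum over $t<T$. Since $(1+\kappa)^T\le e^{1/16}<3/2$,
$$\frac1T\sum_{t<T}\mathbb E\|G_t\|^2\le\frac3{\bar\eta}\Big(\frac{X_0}T+S\Big).$$
Proposition 2 gives $X_0\le F(\zeta^{(0)})-F^*$ and $\|\nabla_\phi F(\widehat\zeta^{(t)})\|\le\|G_t\|$. ∎

### C.5 Proof of the Lower Bound

The instance has very small features. Six samples with fixed features force the routing heads to be large at any near-stationary point. The large heads then magnify a hard function hidden in the features of the other two samples.

#### C.5.1 Construction

Take $m=2$, $C=1$ and $g\equiv0$, so that the supervised block separates from $\phi$. Let $N=T+2$ and $\nu\in\mathbb R^N$. The routing feature is the scalar
$$h_\nu(x_j)=\kappa\chi_j,\qquad \kappa=c_0N^{-1/3}.$$
Client 1 has three *anchors*, with $\chi$-values $1,1,-1$, and a *probe* $j_1$ with $\chi_{j_1}=-f_1(\nu)$. Client 2 has anchors with values $-1,-1,1$, and a probe $j_2$ with $\chi_{j_2}=f_2(\nu)$.

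Let $\varsigma(s)=1/(1+e^{-s})$. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put $X_0=1$ and $X_l=N^{2/3}\nu_l$, and define
$$\Upsilon(s,s')=\Psi(-s)\varsigma(-s')-\Psi(s)\varsigma(s'),\qquad f_i(\nu)=\frac1{2N}\sum_{\substack{1\le l\le N\\ l\equiv i\ (\mathrm{mod}\ 2)}}\Upsilon(X_{l-1},X_l).$$
The following properties are immediate from the formula.

- $|\Upsilon|\le1$, and its first and second derivatives are bounded.
- $\Upsilon(s,s')=0$ when $|s|\le\frac12$.
- Both partial derivatives of $\Upsilon$ are nonpositive.
- $\partial_{s'}\Upsilon\le-\varsigma'(1)<-\frac16$ when $|s|\ge1>|s'|$.

In particular, $|f_i|\le\frac12$. The terms of $f_i$ involve disjoint coordinates, so $\|\nabla f_i\|=\mathcal O(N^{1/6})$ and $\|\nabla^2f_i\|=\mathcal O(N^{1/3})$. A small absolute constant $c_0\le1$ therefore gives Assumption 1 with $B=1$.

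#### C.5.2 Key Lemma

Put $k_a=\kappa\xi_a$, so that $u_{ja}=\gamma_a+k_a\chi_j$ for $a\in\{1,2\}$. Regard the routing part of $\mathcal L$ as a function of $(\gamma,k_1,k_2,\chi)$ and $\lambda$. This function does not depend on $N$.

**Lemma 4 (Probe sensitivity).** There is an absolute constant $c_1>0$ such that, for all probe values in $[-\frac12,\frac12]$, all $(\gamma,k_1,k_2)$ and every multiplier $\lambda$,
$$\|\nabla_{(\gamma,k_1,k_2)}\mathcal L\|\le c_1\quad\Longrightarrow\quad-\partial_{\chi_{j_1}}\mathcal L\ge c_1\ \text{ and }\ \partial_{\chi_{j_2}}\mathcal L\ge c_1.$$

*Proof.* Take any sequence of such configurations along which the gradient on the left tends to zero. It suffices to find a subsequence along which both quantities on the right have positive limits.

Since $\partial_{\gamma_a}\mathcal L=\lambda_a-\frac12$, we have $\lambda_a\to\frac12$ and $\lambda_0:=1-\lambda_1-\lambda_2\to0$. Let $r_j=1/D_j\in(0,8]$ and $\widetilde q_{ja}=\lambda_ar_je^{u_{ja}}$. Then $\widetilde q_{j1}+\widetilde q_{j2}=1-\lambda_0r_j$. Setting $b=\gamma_1-\gamma_2+\log(\lambda_1/\lambda_2)$ and $k=k_1-k_2$, we get
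$$\widetilde q_{j1}=(1-\lambda_0r_j)\,\varsigma(b+k\chi_j).$$

Let $I_j$ indicate that sample $j$ belongs to client 1. Then $\nabla_{(\gamma_1,k_1)}\mathcal L=\mathbb E_n(\widetilde q_{j1}-I_j)(1,\chi_j)$. This differs by $o(1)$ from the gradient of the convex loss
$$\ell(b,k)=\mathbb E_n\big[\log(1+e^{b+k\chi_j})-I_j(b+k\chi_j)\big].$$
Hence $\nabla\ell(b,k)\to0$. Both clients have anchors at $1$ and at $-1$. Together with convexity, this gives
$$\tfrac18\big(|b+k|+|b-k|\big)\le\ell(b,k)\le\log2+\langle\nabla\ell(b,k),(b,k)\rangle.$$
So $(b,k)$ is bounded. Pass to a subsequence along which $(b,k,\chi)$ converges. The limit of $(b,k)$ minimizes the limiting loss. At the origin, $\partial_b\ell=0$ and $\partial_k\ell\le-\frac1{16}$, so by convexity the limit of $k$ is positive. Every $\widetilde q_{ja}$ has a limit in $(0,1)$.

For a probe $j$,
$$8\,\partial_{\chi_j}\mathcal L=k(\widetilde q_{j1}-I_j)-\lambda_0r_jk_2.\tag{12}$$
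The sequence $k_2$ may be unbounded. To control it, choose an anchor $j'$ with $k_2\chi_{j'}=-|k_2|$. Since $|\chi_j|\le\frac12$,
$$r_j=r_{j'}\,\frac{\widetilde q_{j2}}{\widetilde q_{j'2}}\,e^{-k_2(\chi_j-\chi_{j'})}=\mathcal O(e^{-|k_2|/2}).$$
Thus $r_jk_2$ is bounded, and the last term of (12) tends to zero. The first term has a negative limit for $j_1$ and a positive limit for $j_2$. ∎

#### C.5.3 Proof of Theorem 2

Suppose that, at the start of a local phase, the discovered coordinates lie in $\{1,\dots,l\}$. A term $\Upsilon(X_{l'-1},X_{l'})$ vanishes near every point with $X_{l'-1}=0$. So only the owner of term $l+1$ can discover a coordinate beyond $l$, namely $l+1$. That client does not own term $l+2$ and cannot go further. There are $T+1$ local phases, so the output has $\nu_N=0$.

Fix such an output $\zeta$. If $F(\zeta)=\infty$, there is no multiplier and the claim holds by definition. Otherwise let $\lambda$ be any multiplier. There are two cases.

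If $\|\nabla_{(\gamma,k_1,k_2)}\mathcal L\|>c_1$, then $\|\nabla_{(\gamma,\xi)}\mathcal L\|\ge\kappa c_1=c_0c_1N^{-1/3}$.

Otherwise, Lemma 4 gives $\nabla_\nu\mathcal L=A_1\nabla f_1+A_2\nabla f_2$ with $A_1,A_2\ge c_1$. Let $l$ be the first index with $|X_l|<1$. It exists and satisfies $1\le l\le N$, because $X_0=1$ and $X_N=0$. All contributions to $\partial_{\nu_l}\mathcal L$ are nonpositive, and term $l$ alone gives
$$|\partial_{\nu_l}\mathcal L|\ge c_1\cdot\frac{N^{2/3}}{2N}\cdot\frac16=\frac{c_1}{12}N^{-1/3}.$$
Since $N\le3T$, the theorem follows in both cases. ∎

Finally, we check that Algorithm 1 is zero-respecting. Gradients, and the rows and columns of $H$, vanish in undiscovered coordinates. Suppose that the rows and columns of $P$ vanish there too. Since $\kappa_t>0$, every minimizer in step 1 is zero in those coordinates. The same then holds for $e$ and $Me$, so step 5 preserves the property of $P$. Theorems 1 and 2 therefore give matching rates within the same class of protocols.
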